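# ON BEST CONSTANTS IN MOMENT AND TAIL BOUNDS FOR THE $L_2$-ERROR OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be the kernel estimate of a density $f$ from $n$ independent observations, with bandwidth $c_n$ and a nonnegative square integrable kernel $K$. Put $R_n=(2nc_n)^{1/2}\|f_n-Ef_n\|/\|K\|$, in the $L_2$-norm. This paper studies the supremum $C_p$ of $ER_n^p$ over all $f$, $n$ and $c_n$. It equals $2^{p/2}$ for $0<p\le4$ and $E|Z|^p$ for $p\ge6$, where $Z$ is standard normal. On some interval $4<p<p_0$ it equals $\max_kE(2\chi^2_{k-1}/k)^{p/2}$, and the maximizing $k$ changes infinitely often as $p\downarrow4$. The range $p_0\le p<6$ is left open. The best constant in a normal tail bound for $R_n$ is also found. The upper bounds hold for sums of independent Hilbert space vectors whose ranges have bounded diameter (identically distributed, when $4<p<p_0$).

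*Key Phrases:* $L_2$-norm; Kernel density estimation; Best constants; Sums of bounded random vectors.

**1. Introduction.** Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the real line, and let
$$f_n(x)=(nc_n)^{-1}\sum_{i=1}^nK((x-X_i)/c_n),$$
where $c_n>0$ and $K$ is a nonnegative, nonzero member of $L_2(-\infty,\infty)$. The error $\|f_n-f\|$ is at most the sum of the bias $\|Ef_n-f\|$ and the random part $\|f_n-Ef_n\|$. Nadaraya (1974) gave an explicit constant for the mean square of the random part. Cheng and Serfling (1979, Lemma 1) showed, for bounded integrable $K$, that its moment of order $2r$ is $O((nc_n)^{-r})$ for every integer $r\ge1$, and derived almost sure rates from this. Their lemma assumes nothing about $f$, and its constants are unspecified. We ask what the best constants are, and which densities are least favorable.

Put
$$R_n=(2nc_n)^{1/2}\|f_n-Ef_n\|/\|K\|,\qquad C_p=\sup_{f,\,n,\,c_n}ER_n^p,$$
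and let $Z$ be standard normal. We show that
$$\text{(A)}\qquad C_p=2^{p/2}\quad(0<p\le4),\qquad\qquad C_p=E|Z|^p\quad(p\ge6).$$
This covers every moment in the lemma of Cheng and Serfling. The first value is approached by widely spread densities, and the second by densities with two separated clusters. For tails we obtain, with the best possible constant,
$$\text{(B)}\qquad P(R_n\ge x)\le P(|Z|\ge x)/P(|Z|\ge\sqrt2),\qquad x\ge0 .$$
The two regimes of (A) are not joined by a single change of extremal density. Densities with $k$ equal separated clusters give the lower bound $m_k(p)=E(2\chi^2_{k-1}/k)^{p/2}$, and we prove that for some $p_0>4$,
$$\text{(C)}\qquad C_p=\max_{k\ge2}m_k(p),\qquad 4<p<p_0,$$
the maximizing $k$ being $2/(p-4)+O(1)$. We do not determine $C_p$ for $p_0\le p<6$.

The sharpest earlier distribution-free bounds known to us use bounded differences. McDiarmid's (1989) inequality gives $P(R_n\ge\sqrt2+y)\le e^{-y^2/2}$, and Pinelis (2006) replaces the right side by $5.70\,P(Z\ge y)$. The shift by $\sqrt2$ costs a factor exponential in $y$. The Hilbert space inequality of Pinelis (1994) has no shift, but in this problem its exponent is too small by a factor of four. For *real* summands with given ranges, Pinelis (2006) proved a normal comparison for truncated fifth powers. For a *single* vector whose range has given diameter, Lim and McCann (2022) showed that regular simplices maximize the variance and the optimally centered moments. Isaev and McKay (2016) gave a version of Hoeffding's lemma for complex variables in terms of the diameter.

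Theorems 1 and 2 give the upper bounds in (A) and (B), and Theorem 3 shows that they are sharp. Theorem 4 gives (C). The upper bounds are proved for general Hilbert space vectors, so they apply also to multivariate data, multinomial frequencies and kernel mean embeddings.

**2. Properties of $\|f_n-Ef_n\|$.** We say that a random vector in a real separable Hilbert space has *diameter* at most $D$ if its support does. Let $Y_1,\dots,Y_n$ be independent, with diameters at most $D_1,\dots,D_n$, and put
$$(*)\qquad \sigma^2=\tfrac14\sum_iD_i^2>0,\qquad R=\sigma^{-1}\Big\|\sum_i(Y_i-EY_i)\Big\| .$$
For $f_n$, take $Y_i=(nc_n)^{-1}K((\cdot-X_i)/c_n)$. Translates of $K$ have nonnegative inner products, so we may take $D_i^2=2\|K\|^2/(n^2c_n)$. Then $R=R_n$.

Each $Y_i$ is a bounded almost sure limit of finitely valued functions of $Y_i$ with values in its support. In proving moment inequalities we therefore assume that all ranges are finite and that the space is finite dimensional. A prime marks a second point or an independent copy, and $G$ is a standard normal vector.

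Our approach is to show that $E(R-t)_+^6$, divided by its normal counterpart, is nonincreasing in $t$, and then to treat $t=0$ directly. We begin with a form of a classical property of bodies of constant width (see Eggleston (1958)).

**LEMMA 1.** *Let $\mathcal Y$ be a finite set of diameter at most 2, and let $\mathcal C$ be the set of points within distance 2 of every point of $\mathcal Y$. If $e$ is a unit vector and $z$ maximizes $\langle\cdot,e\rangle$ over $\mathcal C$, then $\|y-z\|\le2$ and $\|y-z+2e\|\le2$ for all $y\in\mathcal Y$.*

PROOF. The first inequality holds because $z\in\mathcal C$. The centroid of $\mathcal Y$ satisfies the constraints defining $\mathcal C$ strictly. By the Kuhn–Tucker theorem, $2e=\sum\nu_i(z-y_i)$ with $\nu_i\ge0$, $y_i\in\mathcal Y$ and $\|z-y_i\|=2$. Taking norms gives $\sum\nu_i\ge1$.

For $y\in\mathcal Y$, the inequality $\|y-y_i\|\le2$ reads $\|y-z\|^2+2\langle y-z,z-y_i\rangle\le0$. Multiplying by $\nu_i$ and summing, we get $\|y-z\|^2+4\langle y-z,e\rangle\le0$, which is the second inequality. □

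The next lemma is the main step. Its use below follows Stein's method for concentration, as in Chatterjee (2007).

**LEMMA 2.** *Let $Y$ have diameter at most $D$. For $t\ge0$ put $F(y)=(\|y\|-t)_+^5\,y/\|y\|$, with $F(0)=0$. Then*
$$E\langle Y-EY,F(Y)\rangle\le\tfrac54D^2\,E(\|Y\|-t)_+^4 .$$

PROOF. By scaling, let $D=2$. For $y$ in the range $\mathcal Y$ of $Y$, write $y=\rho\theta$ with $\rho=\|y\|$, and put $a=(\rho-t)_+$. If $a\le5/2$ throughout $\mathcal Y$, then $\langle y-EY,F(y)\rangle\le2a^5\le5a^4$ and we are done.

Otherwise apply Lemma 1 with $z=be$ a point of $\mathcal C$ of largest norm $b$. Since $\mathcal Y\subset\mathcal C$, we have $b>t+5/2$ and $b-2\le\rho\le b$. Put $q=b-t-1>3/2$ and $\kappa=(q+1)/b\le1$. For $y\in\mathcal Y$ define
$$x=a-q,\qquad g=a^2,\qquad h=\frac{g-q^2-1}{2q},\qquad w=\big(\sqrt\kappa\,(y-(b-1)e),\ \sqrt{1-\kappa}\;x\big).$$
Then $|x|\le1$, $|h|\le1$, $a\le\kappa\rho$, and
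$$\|w-w'\|^2=(a-a')^2+\kappa\rho\rho'\|\theta-\theta'\|^2\le4 .$$
It follows that
$$\begin{aligned}\langle y-y',F(y)-F(y')\rangle&=(a-a')(a^5-a'^5)+\tfrac12(\rho'a^5+\rho a'^5)\|\theta-\theta'\|^2\\&\le\tfrac12(g^2+g'^2)\|w-w'\|^2+\tfrac12(g+g')(g-g')^2\\&\le gg'\|w-w'\|^2+\tfrac12(g+g'+4)(g-g')^2 .\end{aligned}\tag{1}$$

We next bound $\|w\|^2=x^2+\kappa(b-1)\omega$, where $\omega=\rho\|\theta-e\|^2$. Lemma 1 says that
$$(1-x)^2+b\,\omega\le4,\qquad(1+x)^2+(b-2)\omega\le4 .$$
Since $b\ge q+1>2$, we have $\kappa(b-1)/b\le q/(q+1)$ and $\kappa(b-1)/(b-2)\le q/(q-1)$. Using $2qh=2qx+x^2-1$, we obtain
$$\|w\|^2-1\le2q\min\Big(\frac{1+h}{q+1},\frac{1-h}{q-1}\Big)\le\frac{2q^2}{q^2-1}(1-h^2).$$
For the last step, use the first entry of the minimum if $h\le1/q$ and the second otherwise. Thus
$$\|w\|^2\le5-4h^2-\lambda(1-h^2),\qquad\lambda=2-\frac2{q^2-1}>0 .$$
Insert this in (1), and use $g-g'=2q(h-h')$. With $B=2q^2(g+g'-6)-4gg'$, the result is
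$$\begin{aligned}&\langle y-y',F(y)-F(y')\rangle-5(g^2+g'^2)\\&\qquad\le\big[B(h-h')^2-\lambda gg'(2-h^2-h'^2)\big]-gg'\big(8hh'+2\langle w,w'\rangle\big).\end{aligned}\tag{2}$$

We claim that the square bracket is nonpositive. The quantity $B$ is affine in each of $h$ and $h'$. It is negative at $(1,1)$, and it equals $-4$ at $(1,-1)$ and $(-1,1)$. At $(-1,-1)$ it equals $B_0=8\alpha^3-8\alpha^2-24\alpha-12$, where $\alpha=q-1$. Since $\lambda\ge2-2/\alpha^2$,
$$\lambda\alpha^4-B_0\ge2\alpha^2(\alpha-1)(\alpha-3)+24\alpha+12>0 .$$
Interpolating between the four corners, and using $gg'\ge\alpha^4$, we get $B\le\lambda gg'(1-h)(1-h')/4$. If, say, $h\ge h'$, then $(h-h')^2(1-h)(1-h')\le4(1-h^2)$. This proves the claim.

Now take $y=Y$ and $y'=Y'$ in (2). The last term has expectation $-8(Egh)^2-2\|Egw\|^2\le0$. Hence
$$2E\langle Y-EY,F(Y)\rangle=E\langle Y-Y',F(Y)-F(Y')\rangle\le10\,Eg^2 .\qquad\square$$

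Turning to moments of low order, let $\xi=Y-EY$ have covariance operator $\Sigma$, with largest eigenvalue $\ell$. Put
$$\tau_j=\operatorname{tr}\Sigma^j,\quad\tau=\tau_1,\quad M=E\|\xi\|^2\,\xi\otimes\xi,\quad\mu=E\|\xi\|^4,\quad v=E\|\xi\|^2\xi,\quad d=\|\xi-\xi'\| .$$

**LEMMA 3.** *If $Y$ has diameter at most $D$, then*
$$N:=\tfrac12E(D^2-d^2)(\xi-\xi')\otimes(\xi-\xi')=(D^2-\tau)\Sigma-2\Sigma^2-M\ge0,\tag{3}$$
$$\mu\le D^2\tau-\tau^2-2\tau_2,\qquad\tau_2\le\tau(\tfrac12D^2-\tau),\qquad\|\xi\|^2\le D^2-\tau,\tag{4}$$
$$\tau+2\ell\le\tfrac34D^2 .\tag{5}$$

PROOF. Expanding the product gives (3). Its trace, together with $\mu\ge\tau^2$, gives the first two parts of (4). The third follows from $E(d^2\mid\xi)=\|\xi\|^2+\tau$.

For (5), let $D=2$ and apply Lemma 1 with $e$ an eigenvector for $\ell$. Put $o=z-e$ and $u=\langle y-o,e\rangle$. Then $\|y-o\pm e\|\le2$, so that $|u|\le1$ and $\|y-o\|^2+2|u|\le3$. Replace $|u|$ by $u^2$ and take expectations. □

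**LEMMA 4.** *In $(*)$, $ER^4\le4$ and $ER^6\le15$.*

PROOF. Write $R=\|\sum\sigma_i\xi_i\|$, where $\sum\sigma_i^2=1$ and each $\xi_i$ is centered with diameter at most 2. By (4), both $\mu$ and $\tau^2+2\tau_2$ are at most $4\tau-\tau^2\le4$. The Cauchy–Schwarz inequality then gives
$$ER^4=\sum_i\sigma_i^4\mu_i+\sum_{i\ne j}\sigma_i^2\sigma_j^2(\operatorname{tr}\Sigma_i\operatorname{tr}\Sigma_j+2\operatorname{tr}\Sigma_i\Sigma_j)\le4 .$$
Next, summing over ordered tuples of distinct indices,
$$ER^6=\sum\sigma_i^6E\|\xi_i\|^6+\sum(\sigma_i^4\sigma_j^2B_{ij}+\sigma_i^3\sigma_j^3H_{ij})+\sum\sigma_i^2\sigma_j^2\sigma_k^2A_{ijk},\tag{6}$$
where
$$B_{ij}=3\mu_i\operatorname{tr}\Sigma_j+12\operatorname{tr}M_i\Sigma_j,\qquad H_{ij}=4E\langle\xi_i,\xi_j\rangle^3+6\langle v_i,v_j\rangle,$$
$$A_{ijk}=E\langle\Sigma_iG,G\rangle\langle\Sigma_jG,G\rangle\langle\Sigma_kG,G\rangle .$$
We have $E\|\xi\|^6\le\tau(4-\tau)^2<15$, and $\sum\sigma_i^3\sigma_j^3\le\sum\sigma_i^4\sigma_j^2$. Comparing (6) with the expansion of $15(\sum\sigma_i^2)^3$, we see that it suffices to prove $B_{ij}\le35$, $H_{ij}\le10$ and $A_{ijk}\le15$.

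*Bound for $B_{ij}$.* Drop the index $i$. Let $e$ be a unit eigenvector for the largest eigenvalue $\|M\|$ of $M$, and put $s=\langle\Sigma e,e\rangle$. By (3) and (4),
$$\begin{aligned}3\mu+12\|M\|&\le3(4\tau-\tau^2-2s^2)+12(4s-\tau s-2s^2)\\&=20-3(\tau+2s-2)^2-18(s-\tfrac23)^2\le20 .\end{aligned}$$
Hence $144\operatorname{tr}M^2\le144\mu\|M\|\le12\mu(20-3\mu)$. Also $(\operatorname{tr}\Sigma_j-1)^2+\operatorname{tr}\Sigma_j^2\le1$, by (4). The Cauchy–Schwarz inequality and $\mu\le4$ now give
$$B_{ij}\le3\mu+(240\mu-27\mu^2)^{1/2}\le12+\sqrt{528}<35 .$$

*Bound for $H_{ij}$.* Since $H_{ij}$ is an inner product of third moment tensors, it is enough to treat two copies of the same $\xi$. For any scalar variable $U$ we have $\|EU\xi\|^2\le\ell\operatorname{Var}U$. Applying this to $\|\xi\|^2$ and to the entries of $\xi\otimes\xi$ gives $\|v\|^2\le\ell(\mu-\tau^2)$ and $E\langle\xi,\xi'\rangle^3\le\ell(\mu-\tau_2)$. By (4),
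$$H\le\ell(40\tau-16\tau^2-24\tau_2)\le\ell(25-24\ell^2)<10 .$$

*Bound for $A_{ijk}$.* By Hölder's inequality, it is enough to bound $A=\tau^3+6\tau\tau_2+8\tau_3$. If $\tau\le1$, then $A\le15\tau^3\le15$. If $\tau\ge3/2$, then $\tau_3\le\ell\tau_2$, (4) and (5) give
$$A\le24\tau-8\tau^2-\tau^3=15-(\tau-1)(\tau^2+9\tau-15)\le15 .$$
There remains the case $\tau=1+2u$ with $0<u\le1/4$. By (5), all eigenvalues are at most $1-u$. Convexity and (4) give
$$\tau_2\le(1-u)^2+\beta^2,\qquad\beta^2=\min(9u^2,\,2u-5u^2).$$
Here $\beta\le3u\le1-u$. Convexity, applied to the squared eigenvalues, gives $\tau_3\le(1-u)^3+\beta^3\le(1-u)^3+3u\beta^2$. Therefore
$$A\le15-6u\,[\,3-3u-2u^2-(1+6u)\beta^2/u\,].$$
The bracket equals $3-12u-56u^2>0$ for $u\le1/7$, and $1-10u+28u^2>0$ for $u\ge1/7$. □

Combining Lemmas 2 and 4, we obtain

**THEOREM 1.** *In $(*)$,*
$$E(R-t)_+^6\le E(|Z|-t)_+^6,\qquad t\ge0 .\tag{7}$$
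*Moreover, $ER^p\le2^{p/2}$ for $0<p\le4$, and $ER^p\le E|Z|^p$ for $p\ge6$.*

PROOF. Let $\sigma=1$ and $S=\sum(Y_i-EY_i)$. Apply Lemma 2 to $S$ conditionally on all summands but the $i$-th, and sum over $i$. This gives
$$ER(R-t)_+^5\le5E(R-t)_+^4 .$$
Integration by parts shows that equality holds with $|Z|$ in place of $R$. Denote the left and right sides of (7) by $\phi(t)$ and $\gamma(t)$. Then
$$\phi''+t\phi'\ge6\phi,\qquad\gamma''+t\gamma'=6\gamma .$$
Hence $e^{t^2/2}(\phi'\gamma-\phi\gamma')$ is nondecreasing on $[0,\infty)$. It vanishes for large $t$ because $R$ is bounded, so it is nonpositive. Thus $\phi/\gamma$ is nonincreasing, and $\phi(0)\le15=\gamma(0)$ by Lemma 4. This proves (7).

For $p>6$, integrate (7) against $t^{p-7}dt$. For $p\le4$, use Lemma 4 and Jensen's inequality. □

The passage from truncated powers to tails is due to Eaton (1974) and Pinelis (see Pinelis (2006), Theorem 1.2). Here it yields the next result. A constant of the same form is optimal for Rademacher sums, as Bentkus and Dzindzalieta (2015) showed.

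**THEOREM 2.** *Put $T(x)=P(|Z|\ge x)$ and $c^*=1/T(\sqrt2)=6.357\ldots$. In $(*)$, $P(R\ge x)\le c^*T(x)$ for all $x\ge0$.*

PROOF. For $x\le\sqrt2$ the bound is at least 1. The functions $x^jT(x)$ are log-concave, so on any interval their minima occur at endpoints. We have
$$2^4T(2)>0.72>4T(\sqrt2),\qquad\min\big(2^6T(2),\,2.5^6T(2.5)\big)>2.9>15T(\sqrt2).$$
Thus the bound $4/x^4$ from Lemma 4 suffices on $[\sqrt2,2]$, and the bound $15/x^6$ suffices on $[2,2.5]$.

For $x\ge2.5$, put $\theta=-T'(x)/T(x)\ge x$ and $t=x-6/\theta>0$. By log-concavity, $T(y)\le T(x)e^{-\theta(y-x)}$ for $y\ge0$. Hence (7) gives
$$P(R\ge x)\le(\theta/6)^6\int_t^\infty6(y-t)^5T(y)\,dy\le6!\,(e/6)^6\,T(x),$$
and $6!\,(e/6)^6<6.23$. □

**THEOREM 3.** *Let $K\ne0$ be nonnegative and square integrable. Then (A) and (B) hold, and the constant $c^*$ in (B) cannot be reduced. Also, $C_p\ge m_k(p)$ for all $p>0$ and $k\ge2$.*

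PROOF. Only the lower bounds remain. Fix $k$, $n$ and $c_n$. Let $f$ be the equal mixture of $k$ translates, spaced $1/\eta$ apart, of a smooth density supported in an interval of length $\eta$. Translation is continuous in $L_2$, and $\int K(x)K(x-u)\,dx\to0$ as $|u|\to\infty$. Hence, as $\eta\to0$, $R_n^2$ converges in law to $2n^{-1}\sum_j(N_j-n/k)^2$, where $(N_1,\dots,N_k)$ is multinomial with equal probabilities. As $n\to\infty$, this converges in law to $2\chi^2_{k-1}/k$. Fatou's lemma gives $C_p\ge m_k(p)$.

For $k=2$ the limit is $Z^2$, and as $k\to\infty$ it tends to the constant 2. This gives (A). It also shows that $P(R_n\ge x)$ can be arbitrarily near 1 when $x<\sqrt2$, so $c^*$ cannot be reduced. □

REMARK. Kernels of higher order take negative values. For any nonzero $K\in L_2$, put $\Delta=\sup_u\|K-K(\cdot-u)\|$. Then Theorems 1 and 2 apply to $R=2(nc_n)^{1/2}\|f_n-Ef_n\|/\Delta$. Two clusters at a distance nearly attaining the supremum show that $E|Z|^p$ is still the best constant for $p\ge6$. □

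**3. Moments of order between 4 and 6.** Direct evaluation gives $m_3(5.5)>9.75>9.68>E|Z|^{5.5}$. So the exponent 6 in Theorem 1 cannot be lowered to 5.5, although 5 suffices on the real line by Pinelis (2006). We now find $C_p$ for $p$ near 4.

Write $p/2=r=2+\delta$, with $\delta>0$ small. For $0<\epsilon\le1/2$, let $W_\epsilon$ be a gamma variable with shape $(1-\epsilon)/(2\epsilon)$ and scale $2\epsilon$. Thus $W_{1/k}$ is distributed as $\chi^2_{k-1}/k$. Put
$$h(\epsilon)=EW_\epsilon^r,\qquad h^*=\sup_{k\ge2}h(1/k).$$
The letter $C$ denotes absolute constants, which may change from line to line.

**LEMMA 5.** *As $\delta\to0$, $h^*=1+\delta^2+O(\delta^3)$, and the supremum is attained, necessarily at $k=1/\delta+O(1)$. If $h(\epsilon)>h^*$, then $\epsilon=\delta+O(\delta^2)$. On any range $\epsilon=\delta+O(\delta^2)$, we have $h'(\epsilon)=O(\delta^2)$.*

PROOF. With $z=(1+3\epsilon)/(2\epsilon)$,
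$$h(\epsilon)=(1-\epsilon^2)(2\epsilon)^\delta\,\Gamma(z+\delta)/\Gamma(z),\qquad h(0+)=1 .$$
Since $(\log\Gamma)''(y)=(y-\frac12)^{-1}+O(y^{-3})$ for $y\ge1$, differentiation gives
$$(\log h)'(\epsilon)=2\delta-\frac{2\epsilon}{1-\epsilon^2}+O(\delta^2+\delta\epsilon).$$
Thus $h$ increases on $(0,\delta-C\delta^2)$ and decreases on $(\delta+C\delta^2,\frac12]$. Near $\delta$ the points $1/k$ have spacing $O(\delta^2)$. For $\epsilon=O(\delta)$, integration gives $\log h(\epsilon)=2\delta\epsilon-\epsilon^2+O(\delta^3)$. All the assertions follow. □

From now on $Y$ is finitely valued with diameter at most $\sqrt2$, and the notation of Lemma 3 is used with $D^2=2$. Put
$$\epsilon=1-\tau,\qquad V=\operatorname{Var}\|\xi\|^2,\qquad J=V+\operatorname{tr}N=2\tau\epsilon-2\tau_2\ge0 .$$
By (4), $\epsilon>0$. The uniform law on the $k$ vertices of a regular simplex with side $\sqrt2$ has $\epsilon=1/k$ and $J=0$. The next lemma says that when $J$ is small, $\Sigma$ is close to the covariance of such a law.

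**LEMMA 6.** *We have $Q:=\operatorname{tr}\Sigma(\Sigma-\epsilon I)^2\le CJ$. The distance from $1/\epsilon$ to the nearest integer is at most $CJ/\epsilon^3$.*

PROOF. By (3), $2\Sigma(\epsilon I-\Sigma)=N+M-\tau\Sigma$. Multiply by $\epsilon I-\Sigma$ and take traces. Since $\operatorname{tr}N\Sigma\ge0$,
$$2Q\le\epsilon J-\operatorname{Cov}(\|\xi\|^2,\langle\Sigma\xi,\xi\rangle).$$
Put $\gamma=E(d^2(2-d^2)\mid\xi)\ge0$, so that $E\gamma=2\operatorname{tr}N$. Expanding $\gamma$, with $y=\|\xi\|^2+\tau$, we find
$$4\langle\Sigma\xi,\xi\rangle=(2y-y^2-V)+4\langle\xi,v\rangle-\gamma .$$
Recall that $0\le\|\xi\|^2\le2$. The covariances of the three terms on the right with $\|\xi\|^2$ are therefore at least $-CV$, $0$ and $-2E\gamma$, respectively. Hence $Q\le CJ$.

Let $\epsilon u_1,\epsilon u_2,\dots$ be the eigenvalues of $\Sigma$. Then
$$\sum u_i=\frac1\epsilon-1,\qquad\sum u_i(1-u_i)=\frac J{2\epsilon^2},\qquad\sum u_i(1-u_i)^2=\frac Q{\epsilon^3}.$$
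For every $u\ge0$,
$$\big|u+u(1-u)-1\{u\ge\tfrac12\}\big|\le8u(1-u)^2 .$$
Summing over $i$ proves the second assertion. □

**THEOREM 4.** *There is $p_0\in(4,6)$ with the following property. If $4<p<p_0$, the $Y_i$ in $(*)$ are identically distributed, and the $D_i$ are equal, then*
$$ER^p\le\max_{k\ge2}m_k(p).$$
*Consequently (C) holds for every nonnegative, nonzero $K\in L_2$. As $p\downarrow4$, every maximizing $k$ is $2/(p-4)+O(1)$, and $C_p=2^{p/2}\{1+(p-4)^2/4+O((p-4)^3)\}$.*

PROOF. Scale to $D_i^2=2$, and put $W=R^2/2=\|n^{-1/2}\sum\xi_i\|^2$. By Theorem 3 and Lemma 5, it suffices to show that $EW^r\le h^*$ for all small $\delta$. Suppose instead that $EW^r>h^*$ for a sequence of examples with $\delta\to0$. Order symbols refer to this sequence.

*Step 1: the size of $\epsilon$ and $n$.* If $n=1$, then $W\le1+\epsilon$ by (4), and
$$EW^r\le(1+\epsilon)^{1+\delta}(1-\epsilon)\le1+\delta^2/4<h^* .$$
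So $n\ge2$, and
$$EW^2=1-\epsilon^2-J+(V-2\tau_2)/n\le1-\epsilon^2-J/2-2\tau_2/n .$$
We have $\|\xi\|^2\le1+\epsilon$, $\tau_2\le\epsilon$ and $V\le2\epsilon$. The coefficients in the algebraic identity (6) therefore satisfy
$$E\|\xi\|^6\le1+C\epsilon,\qquad B\le3+C\epsilon,\qquad H\le C\epsilon,\qquad A\le1+C\epsilon .$$
Hence $EW^3\le1+C\epsilon$. Since $W^r\le(1-\delta)W^2+\delta W^3$ and $h^*\ge1+\delta^2/2$, we get
$$\delta^2+\epsilon^2+J+\tau_2/n\le C\delta\epsilon .$$
It follows that
$$\epsilon\asymp\tau_2\asymp\delta,\qquad V\le J=O(\delta^2),\qquad1/n=O(\delta),\qquad\ell\to0 .\tag{8}$$

*Step 2: replacing the sum by a normal vector.* Let $U=\langle\Sigma G,G\rangle$. Then $EU=\tau$ and $\operatorname{Var}U=2\tau_2$. By concavity of the logarithm,
$$Ee^{-sU}\le(1+2s\ell)^{-\tau/(2\ell)} .\tag{9}$$
So $U\to1$ in probability, and its positive and negative moments of each fixed order are eventually bounded. We shall use the representation
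$$w^r=b_r\int_0^\infty\big(1-sw+\tfrac12s^2w^2-e^{-sw}\big)s^{-r-1}ds,\qquad b_r=\frac{r(r-1)\delta}{\Gamma(1-\delta)}.\tag{10}$$

Given $G$, the variable $\langle G,\xi\rangle$ has mean 0 and variance $U$. Let $\varphi$ be its conditional characteristic function, and $\kappa_3,\kappa_4$ its conditional cumulants. Then $Ee^{-sW}=E\varphi(\sqrt{2s/n})^n$. With $y=\sqrt s\,\{E(|\langle G,\xi\rangle|^5\mid G)\}^{1/5}$,
$$\operatorname{Re}\varphi(\sqrt{2s/n})^n=e^{-sU}\Big(1+\frac{s^2\kappa_4}{6n}-\frac{s^3\kappa_3^2}{9n}\Big)+O\big(n^{-3/2}(y^5+y^9)\big).$$
When $y^3/\sqrt n$ is below a small absolute constant, this follows by expanding $\log\varphi$ to fourth order and exponentiating. Otherwise every term is of the order of the remainder.

Let $\tilde L(s)$ be the expectation of the main term. Since $\|\xi\|^2\le2$,
$$Ee^{-sW}=\tilde L(s)+O\big(n^{-3/2}(s^{5/2}+s^{9/2})\big).$$
We use this for $s\le n^{1/10}$. For larger $s$ we use $Ee^{-sW}\ge0$ and $|\tilde L(s)|\le Cs^{-12}$, the latter from (9) and the Cauchy–Schwarz inequality. Together these give
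$$\int_0^\infty(\tilde L(s)-Ee^{-sW})_+\,s^{-r-1}ds=O(n^{-5/4}).$$
Also $EW=EU$ and $EW^2-EU^2=(V-2\tau_2)/n=E\kappa_4/(3n)$. Substituting in (10) and integrating, we obtain
$$EW^r-EU^r\le\frac{r(r-1)}n\Big(\frac16E\kappa_4U^\delta+\frac\delta9E\kappa_3^2U^{\delta-1}\Big)+O(\delta n^{-5/4}).\tag{11}$$

All fixed moments of $\kappa_3$ and $\kappa_4$ are bounded, and $|U^\delta-1|\le\delta|U-1|(1+1/U)$. Hence
$$E\kappa_4U^\delta=3(V-2\tau_2)+o(\delta).$$
Moreover $E\kappa_3^2=\frac32H=O(\delta)$, so $E\kappa_3^2U^{\delta-1}=o(1)$. By (8), the right side of (11) equals $n^{-1}\{-r(r-1)\tau_2+o(\delta)\}$, which is eventually negative. Therefore $EU^r>h^*$.

*Step 3: replacing $U$ by a gamma variable.* Fix $s>0$, and put
$$\psi(x)=\int_0^s\frac{du}{1+2ux},\qquad L(s)=Ee^{-sW_\epsilon}=e^{-\tau\psi(\epsilon)} .$$
If $\lambda_i$ are the eigenvalues of $\Sigma$, then $Ee^{-sU}=\exp(-\sum\lambda_i\psi(\lambda_i))$. For $x\ge0$ we have $-s^2\le\psi'(x)\le0$ and $\psi''(x)\le8s^3/3$. Also $\sum\lambda_i(\lambda_i-\epsilon)=-J/2$. Taylor's formula and Lemma 6 give
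$$\sum\lambda_i\{\psi(\lambda_i)-\psi(\epsilon)\}\le\tfrac12s^2J+\tfrac43s^3Q\le J(\tfrac12s^2+Cs^3).$$
Consequently $L(s)-Ee^{-sU}\le JL(s)(\frac12s^2+Cs^3)$. Now $EU=EW_\epsilon$ and $EU^2=EW_\epsilon^2-J$. So (10) yields, eventually,
$$EU^r-h(\epsilon)\le r(r-1)J\big(-\tfrac12EW_\epsilon^\delta+C\delta\,EW_\epsilon^{\delta-1}\big)\le-J/2 .\tag{12}$$

*Step 4: passing to an integer.* By Step 2 and (12), $h(\epsilon)>h^*$. Lemma 5 then gives $\epsilon=\delta+O(\delta^2)$. Let $k$ be the integer nearest to $1/\epsilon$. Then $1/k=\delta+O(\delta^2)$ as well, and $|\epsilon-1/k|\le CJ/\delta$ by Lemma 6. Since $h'=O(\delta^2)$ between $\epsilon$ and $1/k$, (12) gives, eventually,
$$EU^r\le h(1/k)+O(\delta J)-J/2\le h^* .$$
This contradicts Step 2. □

We close by comparing (B) with the earlier bounds. At level $0.01$, McDiarmid's inequality bounds $R_n$ by about $4.45$, and that of Pinelis (2006) by about $4.33$. The bound from (B) is about $3.16$, and the two-cluster example shows that no distribution-free bound can be below $2.57$. By the triangle inequality, (B) also gives
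$$P\big(\|f_n-f\|\ge\|Ef_n-f\|+x\|K\|(2nc_n)^{-1/2}\big)\le c^*P(|Z|\ge x)$$
for every $f\in L_2$ and every $n$. Any of the bias bounds used by Cheng and Serfling (1979) may be inserted here.

For $p_0\le p<6$, Theorem 3 and Hölder's inequality give only
$$\max_km_k(p)\le C_p\le4^{(6-p)/2}\,15^{(p-4)/2}.$$
We conjecture that the lower bound is exact throughout. The proof of Theorem 4 does not show this, and it gives no numerical value for $p_0$.
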